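# Compile or Approximate? One Test with False Alarms Makes Exact Ordered Recovery NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordered recovery tree decides which checkpoints to inspect before rolling back a failed workflow. With error-free inspections, dynamic programming finds the best tree in polynomial time. With noisy inspections, a recent compiler keeps three costs per subtree, and the number of triples it needs was left open.

We show that exact compilation is NP-complete even when every boundary offers the same single test. This holds for every fixed rational test with positive costs, false-bad probability $\beta>0$, and false-clean probability $\alpha<1-\beta$. For $\alpha>0$, the depth limit and failure penalty are part of the input. For $\alpha=0$, neither is needed. On $n$ states, the exact frontier can have $2^{(n-1)/4}$ convex-hull vertices.

Two positive results locate the boundary. The best single-test tree that stops at its first clean report can be found by minimum cuts, whereas allowing one further inspection is already NP-complete. The source's additive approximation also extends to a fully polynomial multiplicative one. The case $\beta=0<\alpha$ remains open.

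## 1 Introduction

A controller looks for a trustworthy checkpoint with a test that sometimes raises a false alarm. After an alarm it moves to earlier checkpoints and never returns. Some healthy executions follow it there. Their number depends on all the preceding choices, and it changes which inspections are worth their price.

Anonymous (2027), called *the source* below, accounts for these executions exactly. Its compiler describes a subtree by three expected costs and keeps the nondominated triples. The source gives no polynomial bound on their number, and its implementation times out at 128 states. Without noise, the task is a variant of the optimal alphabetic tree problem, which has long been known to be polynomial (Gilbert & Moore, 1959; Knuth, 1971). One might therefore hope that stronger pruning or a better recurrence would make exact compilation efficient.

We rule this out, unless P = NP, for every informative test that has false alarms. For example, take a unit-cost test that never misses a fault and wrongly rejects one good prefix in a hundred. Given only a prior and a list of replay costs, finding the best ordered tree for this test is NP-hard.

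The argument has three parts. First, a hierarchy of replay costs fixes most of an optimal tree. Second, a small gadget ties the position of one inspection to the presence of another. Third, misrouted probability couples the gadgets so that the objective becomes an exact square, which encodes Subset Sum. The reduction cannot use the test's probabilities or prices to store numbers, because it does not choose the test.

## 2 Checkpoints, one diagnostic, and the compilation problem

We use the source's model. The first fault is $J\in\{1,\dots,n\}$, with prior $b$, and $J=n$ is the clean state. Restoring checkpoint $K\in\{0,\dots,n-1\}$ costs $R_K$, where $R_0\ge\dots\ge R_{n-1}\ge0$. The restoration is unsafe if $K\ge J$.

A test at boundary $a\in\{1,\dots,n-1\}$ uses a *service* $(\alpha,\beta,t^b,t^g)$.

- If $J\le a$, it costs $t^b$ and wrongly reports clean with probability $\alpha$.
- If $J>a$, it costs $t^g$ and wrongly reports bad with probability $\beta$.

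Reports are independent given $J$. Write $\bar\alpha=1-\alpha$ and $\bar\beta=1-\beta$. A **false-alarm service** has rational parameters with

$$\alpha\ge0,\qquad \beta>0,\qquad \alpha+\beta<1,\qquad t^b,t^g>0.$$

For such a service, put $\rho=\bar\alpha/\beta>1$.

**Ordered trees.** A tree starts with the interval $[1,n]$. At $[i,j]$, it either restores checkpoint $i-1$ or tests some $i\le a<j$. It continues with $[i,a]$ after a bad report and with $[a+1,j]$ after a clean one. Thus it restores the last boundary reported clean, or checkpoint 0 if there is none. Among trees of depth at most $D$, we minimize

$$F(T)=\mathbb E[\text{test costs}+R_K]+\lambda\,\mathbb P(K\ge J).$$

Inputs are rationals written in binary. We allow unnormalized priors, which only rescale $F$. The decision problem asks whether $\min_TF(T)$ is at most a given threshold.

**The three costs.** For a subtree on an interval, let $A$ be the prior-weighted sum of its costs over the states inside. Let $B$ be its cost for an earlier state and $C$ its cost for a later state. If the two child intervals have prior masses $w_L$ and $w_R$, the source's Equation (7) becomes

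$$
\begin{aligned}
A&=w_L(t^b+\alpha B_R)+\bar\alpha A_L+w_R(t^g+\beta C_L)+\bar\beta A_R,\\
B&=t^b+\bar\alpha B_L+\alpha B_R,\qquad C=t^g+\beta C_L+\bar\beta C_R.
\end{aligned}\tag{1}
$$

A leaf on $[i,j]$ of mass $w$ has the triple $(wR_{i-1},R_{i-1}+\lambda,R_{i-1})$. At the root, $A=F$. When $\alpha=\beta=0$, the recurrence for $A$ does not involve $B$ or $C$. For one service, it can then be solved in $O(Dn^3)$ arithmetic operations.

## 3 One test is enough for hardness

**Theorem 1 (Hardness for every false-alarm service).** *There is a polynomial-time algorithm whose input is a false-alarm service, positive integers $x_1,\dots,x_k$, and an integer $0\le\tau\le\sum_\ell x_\ell$. It outputs rationals $F_*$ and $\theta>0$, and an instance with $n=4k+1$ and $D=2k$ that offers only this service, such that*

$$\min_TF(T)=F_*+\theta\min_{z\in\{0,1\}^k}\Big(\sum_\ell x_\ell z_\ell-\tau\Big)^2.\tag{2}$$

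*Hence the decision problem is NP-complete for every fixed false-alarm service, with $b$, $R$, $D$ and $\lambda$ as input. If $\alpha=0$, it is NP-complete even with $\lambda=0$ and no depth limit.*

When $\alpha=0$, every tree is perfectly safe, so the difficulty does not come from a risk constraint.

For $\alpha>0$, the source ensures risk at most $\delta$ by requiring $\alpha\le\delta/D$. Our $D$ depends only on $k$, so the service can be chosen afterwards to meet this requirement. The theorem therefore covers the source's symmetric and asymmetric score-walk tests, at any fixed rational noise level and risk cap, with $\lambda$ as input.

**Corollary 2 (Time and precision).** *Fix a false-alarm service, and let $L$ be the input length. Under the Exponential Time Hypothesis (ETH), exact compilation cannot be done in time $2^{o(n)}\mathrm{poly}(L)$. Unless P = NP, additive error $h$ cannot be guaranteed in time $\mathrm{poly}(L,\log(1/h))$.*

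There are at most $5^{n-1}$ trees for one service, so the first bound is tight up to the constant in the exponent. The next result needs no complexity assumption.

**Theorem 3 (Exponential frontier).** *For every false-alarm service and every $k$, there is an instance with $n=4k+1$ and $D=2k$ in which $2^k$ different trees are each the unique minimizer of $A+yC$ for some $y\ge0$. Its encoding length is polynomial in $k$ and the length of the service. If $\alpha=0$, it has $\lambda=0$.*

None of these triples is dominated, even by a mixture of other trees. Replacing the source's dominance pruning by convex-hull pruning would keep all of them.

## 4 Turning a recovery tree into a square

The **spine** of a tree is the sequence of tests it performs when every report is bad. Boundaries decrease along the spine.

**Scales.** Put

$$N=k+\log\Big(2+\sum_\ell x_\ell\Big)+|\log\beta|+|\log(1-\alpha-\beta)|+|\log t^b|+|\log t^g|.$$

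In this section and in Appendices A–C, the symbols $O$, $\Omega$ and $\Theta$ hide positive factors between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. Examples are $n$, $x_\ell$, $\beta^{-n}$ and $1/(\rho-1)$. These factors do not depend on the scale $H$, which is an integer $2^{\mathrm{poly}(N)}$ chosen large enough to dominate them. Define

$$P=H^{2k+3},\qquad P'=\beta^{2k}P,\qquad \Lambda=t^b+\alpha\lambda,\qquad \varepsilon=\Lambda H/P.$$

Take $\lambda=0$ if $\alpha\le t^bH^{-k-1}$, and $\lambda=H^{k+1}$ otherwise. In both cases,

$$\alpha/\Lambda\le H^{-k-1},\qquad \varepsilon=O(H^{-k-1}).\tag{3}$$

**Blocks.** Divide the $4k$ boundaries into $k$ blocks, numbered from right to left. Block $\ell$ consists of the consecutive boundaries

$$r_\ell<q_\ell<p_\ell<s_\ell=4(k-\ell+1).$$

We call $r_\ell$ its *anchor*. State $u$ lies immediately to the left of boundary $u$, so we use the same names for the states of the block.

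Set $R_0=P$ and $b_n=1$. The remaining data are as follows.

| Index | Replay cost of this checkpoint | Prior weight of this state |
|---|---|---|
| $s_\ell$ | $H^\ell$ | $M_\ell$ |
| $p_\ell$ | $H^\ell+g_\ell$ | $\mu_\ell$ |
| $q_\ell$ | $H^\ell+g_\ell+\eta_\ell$ | $c_\ell H^{\ell+1}/P'$ |
| $r_\ell$ | $H^\ell+g_\ell+\eta_\ell$ | $0$ |

Here

$$
\eta_\ell=\frac{\varepsilon x_\ell}{\bar\beta\,\beta^{2\ell-2}},\qquad
g_\ell=\frac{t^g+\eta_\ell}{\bar\beta},\qquad
c_\ell=\frac{\bar\beta}{\rho-1}\Big(\frac\beta\rho\Big)^{2\ell-1},
$$

$$
\mu_\ell=\frac{(1+\beta)\,\varepsilon x_\ell}{2P'(\rho-1)\rho^{2\ell-2}},\qquad
M_\ell^\circ=\frac{(3-\beta)\,\varepsilon x_\ell}{2\Lambda\bar\beta\,\bar\alpha^{2\ell-2}}=\Theta(H/P).
$$

The weights $M_\ell\in[M^\circ_\ell/2,2M^\circ_\ell]$ will be fixed last. The replay costs are nonincreasing because $g_\ell+\eta_\ell=O(1)$.

**Two decisions per block.** Call a tree *regular* if its spine is

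$$e_1,r_1,e_2,r_2,\dots,e_k,r_k,\qquad e_\ell\in\{p_\ell,q_\ell\},$$

and its only other tests are optional tests at $s_\ell$ immediately after a clean report at $e_\ell$. Put $z_\ell=1$ if $e_\ell=p_\ell$, and $\sigma_\ell=1$ if the optional test is present. Otherwise these variables are zero. Regular trees have depth $2k$.

**Lemma 4 (Anchoring).** *For all $M_\ell\in[M^\circ_\ell/2,2M^\circ_\ell]$, every irregular tree costs $\Omega(1)$ more than every regular tree.*

The replay gap to the left of an anchor draws spine tests to its right. The state $q_\ell$ pushes them back, because it risks a restart. These two costs balance only when $r_\ell$ is spine test number $2\ell$.

Let $T_z$ be the regular tree with $\sigma_\ell=1-z_\ell$ for every $\ell$.

**Lemma 5 (Exact square).** *One can compute weights $M_\ell=M_\ell^\circ(1+O(1/H))$ and rationals $F_*$ and $\theta=\Theta(\varepsilon^2/P)$ in polynomial time such that*

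$$F(T_z)=F_*+\theta\Big(\sum_\ell x_\ell z_\ell-\tau\Big)^2.$$

*Every other regular tree costs $\Omega(\varepsilon)$ more than every $T_z$.*

The optional test determines the sign of the interaction between blocks. Moving $e_\ell$ to the right sends more healthy probability down the spine. It also makes block $\ell$ cheaper for healthy probability that arrives from earlier blocks. Such moves reinforce one another, which by itself gives an easy optimization problem. In our gadget, however, the move also makes the optional test unprofitable. Dropping that test makes the block *more* expensive for arriving healthy probability. The moves now compete, as the terms of a square require.

## 5 What remains tractable

A **backward scan** is a tree that stops at its first clean report.

**Proposition 6 (One further inspection is the threshold).** *For a single false-alarm service, the best backward scan can be computed exactly in polynomial time. For every fixed false-alarm service, the decision problem is NP-complete over trees that perform at most one test after their first clean report.*

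The source's compiler also gives additive error $Dh$, in time polynomial in the largest cost divided by $h$. Changing its buckets removes this dependence on the cost scale.

**Proposition 7 (Relative approximation).** *For any finite menu of rational services and any $0<\xi\le1$, a tree of cost at most $(1+\xi)\min_TF(T)$ can be found in time polynomial in the input length and $1/\xi$.*

This is a direct application of geometric rounding (Papadimitriou & Yannakakis, 2000). By Theorem 1, its dependence on $1/\xi$ cannot be made polylogarithmic unless P = NP. It also shows that, unless P = NP, any hardness proof must rely on superpolynomially small relative differences in cost, as ours does.

## 6 Related work and limits

**Ordered search.** Noiseless alphabetic and binary search trees have polynomial algorithms (Gilbert & Moore, 1959; Hu & Tucker, 1971; Knuth, 1971), including under a depth limit (Itai, 1976). Off-line inspection uses related dynamic programs to trade inspection against disposition costs (Finkelshtein et al., 2005). Work on noisy binary search mainly bounds query counts for policies that may repeat or revisit comparisons (Feige et al., 1994; Ben-Or & Hassidim, 2008).

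**Hardness of diagnosis.** Optimal identification is NP-hard with arbitrary tests (Hyafil & Rivest, 1976), and when the search space is a tree rather than a line (Cicalese et al., 2009). Hardness is also known for troubleshooting (Lín, 2013), batch testing (Harris et al., 2025), and general partially observed control (Papadimitriou & Tsitsiklis, 1987). Those reductions choose the test structure or the test parameters. Here the tests are thresholds on a line and share one externally given channel. We know of no earlier hardness result or exponential frontier bound in this setting.

**Borrowed ideas.** The square in Lemma 5 is a half-product, and encoding number partitioning in such a form is standard (Badics & Boros, 1998). The minimum-cut step in Proposition 6 is due to Picard & Ratliff (1975). The model and recurrence (1) are the source's. The new ingredients are the anchors and the two-decision gadget, which realize an arbitrary such square with one fixed test.

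**What is not proved.** We do not settle $\beta=0<\alpha$, which includes the source's repaired test oracle. Our reduction uses a positive failure penalty unless $\alpha$ is zero or exponentially small. The hard instances have exponentially varying weights and replay costs, so they do not explain the running times on the source's benchmarks. All the results concern the ordered class.

## 7 Conclusion

Three costs describe an ordered recovery subtree, but a single test with false alarms can make exponentially many such descriptions necessary. Unless P = NP, no other representation gives a polynomial-time exact compiler. Efficient planning remains possible if the controller stops at its first clean report or accepts an arbitrarily small relative error.

## A Anchoring the tree

### A.1 Separating the restart cost

Suppose a tree has $d$ spine tests. Let $j(u)$ count those at boundaries $a\ge u$. State $u$ restarts, meaning that it restores checkpoint 0, with probability

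$$\bar\alpha^{j(u)}\beta^{d-j(u)}=\beta^d\rho^{j(u)}.$$

A state's *ordinary cost* is its expected cost excluding the payment $R_0$. It is $O(H^{k+1})$ for every state and every tree. The states other than $n$ have total weight $O(H^{k+1}/P)=O(H^{-k-2})$, so their ordinary costs contribute $O(1/H)$ in total.

Let $C^\circ(T)=O(H^k)$ be the ordinary cost of the clean state. Then

$$F(T)=P\beta^d\sum_ub_u\rho^{j(u)}+C^\circ(T)+O(1/H).\tag{4}$$

When $d=2k$, the states $p_\ell$ contribute only $O(\varepsilon)$ to the first term. Thus

$$F(T)=P'+\sum_\ell c_\ell H^{\ell+1}\rho^{j(q_\ell)}+\sum_\ell P'M_\ell\,\rho^{j(s_\ell)}+C^\circ(T)+O(1/H),\tag{5}$$

where $P'M_\ell=\Theta(H)$.

We use one more identity. Suppose the last clean report so far was at boundary $c$, and the tree now tests $a$. Telescoping the replay cost over successive clean reports shows that this test adds

$$\mathbb P_n(\text{reach the test})\cdot\big[t^g-\bar\beta(R_c-R_a)\big]\tag{6}$$

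to the expected cost of the clean state. For a test at $s_\ell$ with $c\in\{p_\ell,q_\ell\}$, the bracket is $O(\varepsilon)$. Also $R_{q_\ell}-R_{p_\ell}=O(\varepsilon)$. By (5), all regular trees therefore have the same cost up to $O(1/H)$.

### A.2 Proof of Lemma 4

Fix a regular tree $T^\circ$. It suffices to consider trees $T$ with $F(T)\le F(T^\circ)+1$.

**Step 1: the spine has $2k$ tests.** The depth limit gives $d\le2k$. If $d<2k$, then $F(T)\ge P'/\beta$. But $F(T^\circ)=P'+O(H^{k+1})$, a contradiction. So (5) applies.

**Step 2: $r_\ell$ is spine test number $2\ell$.** We use descending induction on $\ell$.

The anchor $r_k=1$ is the leftmost boundary. If it is on the spine, it is the last test. Otherwise $j(q_k)=2k$, compared with $2k-1$ in $T^\circ$. Then (5) gives

$$F(T)-F(T^\circ)=c_kH^{k+1}(\rho-1)\rho^{2k-1}+O(H^k)=\Omega(H^{k+1}),$$

which is impossible.

Now let $\ell<k$, and assume the claim for all $h>\ell$. For each such $h$, the clean state ends to the left of $r_h$ with probability exactly $\beta^{2h}$, and $j(q_h)=2h-1$. The same holds in $T^\circ$.

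Let $\pi$ be the probability that the clean state ends to the left of $r_\ell$ in $T$, and put $i=j(q_\ell)+1$. Every checkpoint in block $h$ costs $H^h+O(1)$. In (5), the terms of order greater than $H^{\ell+1}$ therefore cancel, leaving

$$F(T)-F(T^\circ)=H^{\ell+1}\big[(\pi-\beta^i)+\psi(i)-\psi(2\ell)\big]+O(H^\ell),\tag{7}$$

where $\psi(i)=\beta^i+c_\ell\rho^{i-1}$.

The first $i-1$ spine tests lie to the right of $r_\ell$. The $i$th exists, since $r_{\ell+1}$ is on the spine. If the $i$th test is at $r_\ell$, then $\pi=\beta^i$.

Otherwise it lies strictly to the left of $r_\ell$. A bad report there leads to a checkpoint left of $r_\ell$. So does a clean report followed only by bad reports. Hence in this case

$$\pi-\beta^i\ge\beta^{i-1}\bar\beta\,\beta^n=\Omega(1).$$

The definition of $c_\ell$ gives

$$\psi(i+1)-\psi(i)=\bar\beta\big[\beta^{2\ell-1}\rho^{\,i-2\ell}-\beta^i\big].$$

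For $i\ge2\ell$, this is at least $\bar\beta^2\beta^{2\ell-1}$. For $i\le2\ell-1$, it is at most $-\bar\beta\beta^{2\ell-1}(1-1/\rho)$. Thus $\psi(i)-\psi(2\ell)=\Omega(1)$ whenever $i\ne2\ell$.

Consequently, (7) is $\Omega(H^{\ell+1})$ unless $i=2\ell$ and the $i$th test is at $r_\ell$. This completes the induction.

**Step 3: the other spine tests.** Each block now contains exactly one other spine test, $e_\ell\in\{q_\ell,p_\ell,s_\ell\}$. The clean state ends in each block with the same probability as in $T^\circ$. So (5) gives

$$F(T)-F(T^\circ)=\sum_{\ell:\,e_\ell=s_\ell}P'M_\ell(\rho-1)\rho^{2\ell-2}+O(1).$$

Each summand is $\Omega(H)$, so no $e_\ell$ equals $s_\ell$.

**Step 4: tests off the spine.** After a clean report at $e_\ell$ or $r_\ell$, only boundaries of block $\ell$ remain available. The bracket in (6) is $O(\varepsilon)$ for an off-spine test at $s_\ell$. It is $t^g-O(\varepsilon)$ for one at $p_\ell$ or $q_\ell$.

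The clean state reaches every node with probability at least $(\beta\bar\beta)^n=\Omega(1)$. By (5), any off-spine test at $p_\ell$ or $q_\ell$ makes $F(T)-F(T^\circ)=\Omega(1)$. If there is no such test, $T$ is regular. ∎

## B The exact square

### B.1 Interactions between blocks

Consider a regular tree with choices $(z,\sigma)$. After a clean report at $e_\ell$, the clean state's remaining cost is $R_{q_\ell}+\eta_\ell\,\varphi(z_\ell,\sigma_\ell)$, where

$$\varphi(0,0)=0,\quad\varphi(1,0)=-1,\quad\varphi(0,1)=-(2-\beta),\quad\varphi(1,1)=-2.\tag{8}$$

These values follow from (6) and $\bar\beta g_\ell-t^g=\eta_\ell$. They also apply to every other state to the right of block $\ell$.

Write each state's cost as its restart payment plus a sum over blocks. The term for block $\ell$ is the probability of reaching $e_\ell$, multiplied by the expected cost incurred in that block. The latter includes any replay cost and penalty paid on stopping there, and it depends only on $(z_\ell,\sigma_\ell)$.

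The reach and restart probabilities are independent of all choices, except for the states $p_h$. State $p_h$ restarts with probability $\beta^{2k}\rho^{2h-2}(1+(\rho-1)z_h)$. For $\ell>h$, it reaches $e_\ell$ with probability

$$\beta^{2\ell-2}\rho^{2h-2}\big(1+(\rho-1)z_h\big).$$

For $\ell\le h$, its reach probability is constant. Put

$$u_h=\mu_h(\rho-1)\rho^{2h-2}=\frac{(1+\beta)\varepsilon x_h}{2P'}.$$

Since $\beta^{2\ell-2}\bar\beta\eta_\ell=\varepsilon x_\ell$, we obtain the exact identity

$$F(z,\sigma)=F(0,0)+\sum_\ell f_\ell(z_\ell,\sigma_\ell)+\sum_{h<\ell}u_hz_h\,\varepsilon x_\ell\,\varphi(z_\ell,\sigma_\ell).\tag{9}$$

Here $f_\ell(z,\sigma)$ is the change in cost when block $\ell$ alone moves from $(0,0)$ to $(z,\sigma)$. It is linear in the prior weights. The last sum in (9) is $O(\varepsilon^2/P)$.

### B.2 The cost of one block

We list the contributions to $f_\ell(z,\sigma)$.

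- **The clean state** contributes $\varepsilon x_\ell\varphi(z,\sigma)$.
- **States in blocks $h<\ell$** contribute $O(\varepsilon)$ per unit weight, by (8). Their total is $O(\varepsilon/H)$.
- **State $p_\ell$** contributes $P'u_\ell z=(1+\beta)\varepsilon x_\ell z/2$ through restarts. Its ordinary costs contribute $O(\mu_\ell H^{k+1})=O(\varepsilon/H)$.
- **State $s_\ell$** receives a clean report at $e_\ell$ with probability $\bar\beta\bar\alpha^{2\ell-2}$. The optional test then adds $t^b+\alpha\lambda-\alpha(R_{e_\ell}-R_{s_\ell})$. Its contribution is $M_\ell\big[\sigma\bar\beta\bar\alpha^{2\ell-2}\Lambda+O(\alpha+\varepsilon)\big]$.
- **State $q_\ell$ and states in blocks $h>\ell$** are affected only after a false-clean report at $e_\ell$. They then pay the penalty under all four choices. They contribute $O(\alpha)$ per unit weight. By (3), their total is $O(\alpha H^{k+1}/P)=O(\varepsilon/H)$.

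We have $\alpha+\varepsilon=O(\Lambda/H)$ and $M_\ell=\Theta(\varepsilon/\Lambda)$. Summing the contributions gives

$$f_\ell(z,\sigma)=\varepsilon x_\ell\Big[\varphi(z,\sigma)+\frac{1+\beta}2z+\frac{3-\beta}2\,\frac{M_\ell}{M_\ell^\circ}\,\sigma\Big]+O(\varepsilon/H).\tag{10}$$

The error term is affine in $(M_1,\dots,M_k)$, and each $M_h$ has coefficient $O(\Lambda/H)$ in it.

At $M_\ell=M_\ell^\circ$, the bracket in (10) takes the following values.

| $(z,\sigma)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| Bracket | $0$ | $-\bar\beta/2$ | $-\bar\beta/2$ | $0$ |

### B.3 Proof of Lemma 5

In $T_z$ we have $\varphi(z_\ell,1-z_\ell)=-(2-\beta)+\bar\beta z_\ell$. Define

$$\theta=\frac{(1+\beta)\bar\beta\,\varepsilon^2}{4P'}.$$

Equation (9) becomes

$$F(T_z)=F(T_0)+\sum_\ell d_\ell z_\ell+2\theta\sum_{h<\ell}x_hx_\ell z_hz_\ell,$$

where

$$d_\ell=f_\ell(1,0)-f_\ell(0,1)-(2-\beta)u_\ell\,\varepsilon\sum_{h>\ell}x_h.$$

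We choose $M=(M_1,\dots,M_k)$ to solve the rational linear system

$$d_\ell(M)=\theta(x_\ell^2-2\tau x_\ell),\qquad \ell=1,\dots,k.\tag{11}$$

By (10), its matrix is a diagonal matrix with entries $-\bar\beta\bar\alpha^{2\ell-2}\Lambda$, plus a matrix with entries $O(\Lambda/H)$. It is therefore invertible, and its inverse has norm $O(1/\Lambda)$.

By (10) and the table, the residual of (11) at $M^\circ$ is $O(\varepsilon/H)$. The solution thus satisfies

$$M_\ell=M_\ell^\circ+O\big(\varepsilon/(\Lambda H)\big)=M_\ell^\circ\big(1+O(1/H)\big).$$

In particular, it lies in the range required by Lemma 4. The coefficients of (11) come from evaluating explicit trees, and Gaussian elimination solves the system in polynomial time.

Since $z_\ell^2=z_\ell$, equation (11) gives the claimed square, with $F_*=F(T_0)-\theta\tau^2$.

Finally, the table remains correct up to $O(1/H)$ at the solution. By (9) and (10), a regular tree with $\sigma_\ell=z_\ell$ for some $\ell$ exceeds every $T_z$ by at least

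$$\bar\beta\varepsilon/2-O(\varepsilon/H)=\Omega(\varepsilon).$$

This proves the lemma. ∎

## C Proofs of the lower bounds

**Proof of Theorem 1.** By Lemmas 4 and 5, every optimal tree is some $T_z$, and (2) follows. All numbers have polynomial length. To normalize the prior, divide $b$, $F_*$ and $\theta$ by $\sum_ub_u$.

The optimum is at most $F_*$ exactly when some subset of the $x_\ell$ sums to $\tau$. Subset Sum is NP-complete (Karp, 1972). The decision problem is in NP because a tree has fewer than $n$ tests and can be evaluated exactly in polynomial time.

It remains to remove the depth limit when $\alpha=0$. In that case the construction has $\lambda=0$. Before normalizing, give state 1, which previously had weight zero, the weight $w$ defined by

$$wt^b=\tfrac12\bar\beta P'(1+1/\beta).$$

This state receives only bad reports. It adds $w(P+t^bd)$ to the cost of a tree with $d$ spine tests. By (4), the total cost is

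$$wP+wt^bd+P\beta^d+O(H^{k+1}).$$

The increment of the leading terms from $d$ to $d+1$ is $wt^b-\bar\beta P\beta^d$. It is $\Omega(P)$ for $d\ge2k$, and $-\Omega(P)$ for $d\le2k-1$. Hence every optimal tree has $d=2k$.

For these trees the added cost is a constant. Only Step 1 of Lemma 4 used the depth limit, so the rest of the proof applies, with $F_*$ shifted by that constant. ∎

**Proof of Corollary 2.** Under ETH, 3-SAT with $v$ variables and $O(v)$ clauses has no $2^{o(v)}$-time algorithm (Impagliazzo et al., 2001). The standard reduction to Subset Sum produces $O(v)$ integers of $O(v)$ bits each. Theorem 1 then produces an instance with $n=O(v)$ and polynomial encoding length. This proves the first claim.

By (2), additive error $h=\theta/2$ suffices to decide Subset Sum, and $\log(1/\theta)$ is polynomially bounded. This proves the second. ∎

**Proof of Theorem 3.** Use the depth-limited construction with $x_\ell=2^{\ell-1}$ and $\tau=2^k-1$. The sums $S(z)=\sum_\ell x_\ell z_\ell$ take each integer value in $[0,\tau]$ exactly once.

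At the root, $A=F$, and $C$ equals the cost of the clean state. By (8),

$$C(T_z)=C(T_0)+\bar\beta\varepsilon S(z).$$

For an integer $\tau'\in[0,\tau]$, put

$$y=\frac{2\theta(\tau-\tau')}{\bar\beta\varepsilon}=O(\varepsilon/P).$$

Then

$$A(T_z)+yC(T_z)=\text{constant}+\theta\big(S(z)-\tau'\big)^2.$$

Among the trees $T_z$, the one with $S(z)=\tau'$ is the unique minimizer.

Every other tree $T$ has $A(T)\ge A(T_z)+\Omega(\varepsilon)$. The depth limit gives $C(T)\ge P'$, while $C(T_z)\le P'+O(H^k)$. Adding $yC$ thus reduces the gap by at most $O(\varepsilon H^k/P)=O(\varepsilon/H)$. So the minimizer is unique among all trees. Normalizing the prior only rescales $y$. ∎

## D Proofs of the algorithms

**Proof of Proposition 6.** Regular trees perform at most one test after their first clean report, so the hardness claim follows from Lemmas 4 and 5.

For the algorithm, normalize the prior and try each scan length $d\le\min(D,n-1)$. Let the scan test $a_1>\dots>a_d$, and define

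$$U(a)=\sum_{u\le a}b_u,\qquad G(a)=\bar\beta(R_0-R_a)-t^g.$$

Both functions are nondecreasing in $a$. The probability of reaching test $i$ is

$$Q_i=\beta^{i-1}\Big[1+(\rho-1)\sum_{h<i}\rho^{h-1}U(a_h)\Big].$$

Of this probability, $\bar\alpha^{i-1}U(a_i)$ has $J\le a_i$. Charging each test relative to an immediate restart gives

$$F=R_0+\sum_i\Big\{\bar\alpha^{i-1}U(a_i)\big[t^b+\alpha\lambda-\alpha(R_0-R_{a_i})+G(a_i)\big]-Q_i\,G(a_i)\Big\}.$$

Every term involving two positions is a nonpositive multiple of $U(a_h)G(a_i)$.

Introduce binary variables $y_{i,a}=\mathbf 1[a_i\ge a]$, with $y_{i,1}=1$ and $y_{i,n}=0$. Any function of one $a_i$ is affine in these variables. For $U$ and $G$, the coefficients of the free variables are nonnegative. Hence $F$ is a quadratic polynomial whose quadratic coefficients are all nonpositive.

The remaining constraints are the implications

$$y_{i,a+1}\le y_{i,a},\qquad y_{i+1,a}\le y_{i,a+1}.$$

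An implication $y\le y'$ is enforced by adding a large multiple of $y(1-y')$, which preserves the sign condition. Minimizing a binary quadratic polynomial with nonpositive quadratic coefficients is a minimum-cut problem (Picard & Ratliff, 1975). ∎

**Proof of Proposition 7.** We may assume $1\le D<n$. Put $\zeta=\xi/(2D)$. For each interval and remaining depth, generate the leaf and all combinations of retained child trees using (1). Bucket $B$ and $C$ by consecutive powers of $1+\zeta$, with a separate bucket for zero. In each pair of buckets, keep a tree with smallest $A$.

A replacement within a bucket increases no coordinate by more than a factor $1+\zeta$. All coefficients in (1) are nonnegative. By induction, every tree of depth at most $d$ has a retained counterpart whose three coordinates are larger by at most a factor $(1+\zeta)^d$. At the root, this factor is at most $e^{\xi/2}\le1+\xi$.

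Each coordinate is a sum of products of at most $D+2$ input numbers or complementary probabilities. It therefore has polynomial bit length, and any nonzero value lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, where $L$ is the input length. There are $\mathrm{poly}(L)/\xi$ buckets per coordinate and $O(Dn^2)$ subproblems, so the running time is polynomial in $L$ and $1/\xi$. ∎
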